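# Extrapolation from a Diagonal Strip using Weak Separability

Claude

*Autonomous unpublished manuscript*

A weakly separable regression function $m(t,g(x^1))$ can be recovered outside the support of the regressors by chaining comparisons. I determine how accurately this can be done when the scalar $t$ always lies within $w$ of one of the $p$ regressors in $x^1$, so that about $1/w$ links are needed. Errors are normal, the design density is known, and the slopes of $m$ in $g$ and of $g$ in one other regressor are bounded away from zero. If $m$ and $g$ have smoothness $r\ge2$, the minimax error has exact order $\min\{1,\,n^{-r/(2r+p)}+(nw^2)^{-r/(2r+1)}\}$, so the whole chain adds only a one-dimensional problem. If they are merely Lipschitz, it is $\min\{1,\,n^{-1/(2+p)}/w\}$ up to logarithms, so no estimator can avoid paying the $p$-dimensional error at every link. This drift is absent from the linearized model. It arises because monotone transformations do not commute.

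## 1 Introduction

Suppose that the regression function of an i.i.d. sequence $\{(X_i,Y_i)\}$ is *weakly separable* (WS),

$$a(x)=E(Y_1|X_1=x)=m\big(t,g(x^1)\big),\qquad x=(t,x^1),\quad x^1=(u,v,z)\in\mathbb R^p. \tag{1}$$

Here $t,u,v$ are scalars, $p\ge2$, $m$ increases in $g$, and $g$ increases in $u$. Pinkse (2001) shows that $a$ can be estimated at the rate of a $p$-dimensional regression. His estimators use marginal integration (Linton and Nielsen, 1995) to compare two values of $x^1$ over the values of $t$ at which both occur.

Pinkse makes two remarks in passing. One is that distant points cannot be compared if the support is a diagonal strip. The other, made in connection with iterating his estimator, is that WS permits estimation at some points outside the support. Together they raise a question. If a strip is crossed by iterating comparisons, do the errors of the links average out, or must they add up?

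Hedonic prices provide an example. Let $t$ be the date, $v$ the vintage of a computer, $(u,z)$ its other characteristics and $g$ its quality. Each vintage is on sale only briefly. To price an old machine at today's date, one matches it to an equally good machine of a slightly later vintage, matches that one to a later one still, and so on. Under WS the price schedule for quality can change shape between links.

I use the following class. Let $\underline r$ be the largest integer strictly below $r\ge1$. Write $[\varphi]_r\le B$ if the partial derivatives of $\varphi$ of orders $0,\dots,\underline r-1$ are Lipschitz and those of order $\underline r$ are Hölder with exponent $r-\underline r$, all with constant $B$. Thus $[\varphi]_1$ is the Lipschitz constant.

**Definition 1** *Fix $B\ge2$. The class $\mathcal A_r$ consists of the functions (1) on $\mathbb R^{p+1}$ for which $[m]_r$, $[g]_r$, $|m(0,0)|$ and $|g(0)|$ are at most $B$, and for which $m(t,\cdot)$ and $g(\cdot,v,z)$ have slope at least $1/B$ everywhere.*

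With $R=pB^2+1$, the support and the point of interest are

$$\mathcal S_w=\{x:\ x^1\in[-2R,2R]^p,\ |t-v|\le w\},\qquad x_0=(t_0,x_0^1)=(1,0). \tag{2}$$

The support is convex, and $w$ can depend on $n$. For small $w$, no observation with $t$ near one can be compared directly with $x_0^1$.

The answer depends on smoothness. For $r\ge2$, a suitably constructed chain adds $(nw^2)^{-r/(2r+1)}$ to the usual error, whatever the value of $p$, and this is optimal. Consistency then requires only $nw^2\to\infty$, as in linear regression with nearly collinear regressors. For $r=1$, the crude bound that multiplies the error of one link by the number of links is optimal up to logarithms. The critical width is then $n^{-1/(2+p)+o(1)}$, so the curse of dimensionality governs how much overlap is needed.

The second result is the main one. It uses three small periodic relabelings of the index whose composition is a translation. Changing their phases reverses the direction of the translation. A small random perturbation of $g$ then conceals the phases from the data.

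Rates for composite regression functions on a fixed support are due to Horowitz and Mammen (2007), Juditsky, Lepski and Tsybakov (2009) and Schmidt-Hieber (2020), among others. Vytlacil and Yildiz (2007) use matching under WS for identification. The closest work on extrapolation is Deaner and Kwon (2025). Their comonotonicity condition amounts to WS with binary $t$, and their estimator makes a single link across a regression discontinuity frontier. Dong and Ma (2023) and Simchowitz, Gupta and Zhang (2023) bound extrapolation errors in additive and bilinear models, respectively. Hausman and Newey (1995) and Koltchinskii, Sakhanenko and Cai (2007) solve estimated differential equations, as I do for $r\ge2$. I know of no earlier minimax result for (1) with shrinking overlap.

Several tools in the lower bound are borrowed. Moment matching follows Lepski, Nemirovski and Spokoiny (1999). The three relabelings realize the Thomas–Wigner rotation of special relativity (Wigner, 1939). Sums of uniform variables are used to conceal periodic structure in the theory of dither (Gray and Stockham, 1993), and staggered grids are familiar from Kolmogorov's superposition theorem. Lemma 5 is in the spirit of information percolation (Polyanskiy and Wu, 2020).

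The results have limitations. There is one index, $t$ is scalar, and the estimators use the design density. For $1<r<2$ I find the exact condition for consistency but not the rate.

Section 2 describes the estimators and section 3 states the theorems. Section 4 treats the linearized model and fractional smoothness. Proofs are in the appendix.

## 2 Estimation Methods

### 2.1 The level surface

Let $g_0=g(0)$ and let $\tau(v,z)$ solve $g(\tau,v,z)=g_0$. Put $\mathcal Z=[0,1]^{p-2}$ and $\mathcal D=[0,2)\times\mathcal Z$. If $p=2$, all references to $z$ are to be dropped. On the closure of $\mathcal D$, $|\tau|\le R-1$. Since $a(t,\tau(v,z),v,z)=m(t,g_0)$, the task is to follow $\tau$ from $v=0$ to $v=1$.

Let $f$ be the density of $X_1$ and split the sample into three parts of size $\lfloor n/3\rfloor$. For $\varphi$ vanishing outside $\mathcal S_w$ and $j=1,3$, let $\mathcal P_j[\varphi]$ be the average of $Y_i\varphi(X_i)/f(X_i)$ over part $j$. Define $\mathcal P_2[\varphi]$ by summing over a Poisson$(n/6)$ number of observations from part 2 and dividing by $n/6$. Each $\mathcal P_j[\varphi]$ estimates $\int a\varphi$.

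Let $K$ be a smooth kernel supported on $[-1,1]$, with integral one and vanishing moments of all integer orders in $[1,r]$. Let $\lambda$ be a smooth density supported on $[-1,1]$. Write $K_h=K(\cdot/h)/h$ and $\lambda_w=\lambda(\cdot/w)/w$, and use product kernels for vectors. Let $I$ denote the indicator function.

Given an estimate $\hat\tau:\mathcal D\to[-R,R]$ computed from the first two parts, set

$$\hat a=\mathcal P_3\big[K_h(t-1)\,\lambda_w(t-v)\,K_h\big(u-\hat\tau(v,z)\big)\,I(z\in\mathcal Z)\big], \tag{3}$$

truncated to the bounded range of possible values of $a(x_0)$. If the Poisson number exceeds $\lfloor n/3\rfloor$, or a condition on $w$ stated below fails, report zero. Ties in the minimizations below are broken by a fixed measurable rule.

### 2.2 $r=1$

Take $h=(\log n/n)^{1/(2+p)}$ and suppose that $h\le w/2$. Let $J=\lceil4/w\rceil$ and $v_j=j/J$. Partition $\mathbb R^p$ into cubes of side $h$. For $\tilde x^1$ with $\tilde v\in[v_j,v_{j+1}]$, let

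$$\hat b_j(\tilde x^1)=\mathcal P_1\big[Jh^{-p}\,I(v_j\le t<v_{j+1},\ x^1\text{ lies in the cube of }\tilde x^1)\big].$$

Start from $\hat u_0=0$. For $j=0,\dots,2J-1$ and $v\in[v_j,v_{j+1}]$, let $\hat\tau_j(v,z)$ minimize

$$|\hat b_j(u,v,z)-\hat b_j(\hat u_j,v_j,0)|$$

over $|u|\le R$. Put $\hat u_{j+1}=\hat\tau_j(v_{j+1},0)$, and let $\hat\tau=\hat\tau_j$ for $v\in[v_j,v_{j+1})$. This applies a version of Pinkse's comparison function $2J$ times in succession.

### 2.3 $r\ge2$

For smooth functions I let the integration weight slide with $v$. Define

$$\bar m(v,\gamma)=\int m(t,\gamma)\lambda_w(t-v)\,dt,\qquad b(x^1)=\bar m\big(v,g(x^1)\big),\qquad y(v)=\bar m(v,g_0).$$

Let $\omega=-(\lambda_w)'$, and let the subscripts $u,v,\gamma$ denote partial derivatives. For every $w$,

$$b\big(\tau(v,z),v,z\big)=y(v),\qquad y'(v)=\bar m_v(v,g_0),\qquad \int a(t,x^1)\,\omega(t-v)\,dt=\bar m_v\big(v,g(x^1)\big). \tag{4}$$

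So $y(v)$ locates the level surface at $v$, and observations near that surface reveal $y'(v)$.

Suppose that $nw^2\ge1$, and take $h=n^{-1/(2r+p)}$ and $H=(nw^2)^{-1/(2r+1)}$. Let

$$\hat b(\tilde x^1)=\mathcal P_1[\lambda_w(t-v)K_h(x^1-\tilde x^1)],\qquad \hat y_0=\hat b(0).$$

For $j=0,\dots,2n-1$ and $v\in O_j=[j/n,(j+1)/n)$, let $\hat\tau(v,z)$ minimize $|\hat b(u,v,z)-\hat y_j|$ over $|u|\le R$. Then update

$$\hat y_{j+1}=\hat y_j+\mathcal P_2\big[\omega(t-v)\,K_H\big(u-\hat\tau(v,z)\big)\,I(v\in O_j,\ z\in\mathcal Z)\big]. \tag{5}$$

## 3 Main Results

**Assumption A** *$\{(X_i,Y_i)\}$ is i.i.d. and $Y_i=a(X_i)+\varepsilon_i$, where $\varepsilon_i$ is standard normal and independent of $X_i$.*

**Assumption B** *$0<w\le1/18$. The density $f$ is known, vanishes outside $\mathcal S_w$, and satisfies $1/B'\le wf\le B'$ on $\mathcal S_w$.*

The uniform distribution on $\mathcal S_w$ is an example. The lower bounds hold for each such $f$, and hence also when $f$ is unknown. Let

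$$\mathcal R_r(n,w)=\inf_{\hat a}\sup_{a\in\mathcal A_r}E|\hat a-a(x_0)|,\qquad \rho_n=n^{-r/(2r+p)}.$$

Throughout, $c,C,n_0$ are positive constants that depend only on $r,p,B,B'$ and the kernels. The symbols $O(\cdot)$ and $\asymp$ refer to such constants, and $n\ge n_0$. In particular, all bounds are uniform in $w$.

**Theorem 1** *Under assumptions A and B, for $r\ge2$,*

$$\mathcal R_r(n,w)\asymp\min\big\{1,\ \rho_n+(nw^2)^{-r/(2r+1)}\big\}.$$

*The estimator of section 2.3 attains this rate. The lower bound holds for every $r\ge1$.*

Extrapolation therefore costs nothing in rate as long as $w\ge n^{-(p-1)/(4r+2p)}$. The increments in (5) estimate a derivative, so their bias per unit of $v$ is of order $H^{r-1}$. The proof shows that these biases cancel along the chain, leaving $H^r$.

**Theorem 2** *Under assumptions A and B,*

$$\frac{c}{(\log n)^3}\min\Big\{1,\frac{n^{-1/(2+p)}}{w}\Big\}\le\mathcal R_1(n,w)\le C\min\Big\{1,\frac{(\log n/n)^{1/(2+p)}}{w}\Big\}.$$

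*The estimator of section 2.2 attains the upper bound. If $w_n\le n^{-1/(2+p)-\epsilon}$ for some $\epsilon>0$, then $\liminf_n\mathcal R_1(n,w_n)>0$.*

The last statement is not a failure of identification, since the upper bound tends to zero for every fixed $w$. Both lower bounds in theorem 2 follow from the next result.

**Theorem 3** *Under assumptions A and B, for $r\ge1$ and every integer $k\ge2p$,*

$$\mathcal R_r(n,w)\ge c\,k^{-(r+2)(2r-1)}\,\frac{h_k^{\,r(2r-1)}}{\max(w,h_k)},\qquad h_k=n^{-(1+2/k)/(2r+p)}.$$

## 4 Further Issues

### 4.1 Linearization

Expanding (1) to first order around $m(t,\gamma)=\gamma$, $g(x^1)=u$ gives functions of the form

$$a(x)=\mu_1(t,u)+\mu_2(x^1). \tag{6}$$

This class contains the additively separable functions. One might expect it to be as hard as (1), but it is much easier.

**Proposition 1** *Let assumptions A and B hold, with $a$ as in (6). If $\mu_1,\mu_2$ are $B$-Lipschitz and bounded by $B$ at the origin, then $a(x_0)$ can be estimated with mean absolute error at most $C\{n^{-1/(2+p)}+(nw^2)^{-1/3}+w\}$.*

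For instance, let $p=2$ and $w=n^{-1/3}$. The error under (6) is $O(n^{-1/9})$, whereas no estimator is uniformly consistent over $\mathcal A_1$.

### 4.2 Smoothness between one and two

The threshold for consistency jumps at $r=1$.

**Proposition 2** *Under assumptions A and B, for every $r>1$, $\mathcal R_r(n,w_n)\to0$ if and only if $nw_n^2\to\infty$.*

The drift nevertheless affects the rate for some differentiable classes. At $w=n^{-1/(2r+p)}$, theorem 3 gives the lower bound $w^{2r^2-r-1}$ up to logarithms, while the expression in theorem 1 is $O(w^{2r^2/(2r+1)})$. The first exponent is the smaller one for $1\le r\le5/4$. The rate in theorem 1 is therefore unattainable in that range.

## 5 Conclusions

For a single index and a known design, I have found the rate at which a WS function can be extrapolated from a diagonal strip, exactly for $r\ge2$ and up to logarithms for $r=1$. With two derivatives, a well-constructed chain averages its errors. Under a Lipschitz condition alone they accumulate in proportion to the number of links, whichever estimator is used. The logarithmic factor and the rate for $1<r<2$ remain open.

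## 6 References Cited

Deaner, B. and S. Kwon (2025), "Extrapolation in regression discontinuity design using comonotonicity," arXiv:2507.00289.

Dong, K. and T. Ma (2023), "First steps toward understanding the extrapolation of nonlinear models to unseen domains," International Conference on Learning Representations.

Gray, R.M. and T.G. Stockham (1993), "Dithered quantizers," IEEE Transactions on Information Theory 39, 805–812.

Hausman, J.A. and W.K. Newey (1995), "Nonparametric estimation of exact consumers surplus and deadweight loss," Econometrica 63, 1445–1476.

Horowitz, J.L. and E. Mammen (2007), "Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions," Annals of Statistics 35, 2589–2619.

Juditsky, A.B., O.V. Lepski and A.B. Tsybakov (2009), "Nonparametric estimation of composite functions," Annals of Statistics 37, 1360–1404.

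Koltchinskii, V., L. Sakhanenko and S. Cai (2007), "Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging," Annals of Statistics 35, 1576–1607.

Lepski, O., A. Nemirovski and V. Spokoiny (1999), "On estimation of the $L_r$ norm of a regression function," Probability Theory and Related Fields 113, 221–253.

Linton, O.B. and J.P. Nielsen (1995), "A kernel method of estimating structured nonparametric regression based on marginal integration," Biometrika 82, 93–100.

Pinkse, J. (2001), "Nonparametric regression estimation using weak separability," working paper.

Polyanskiy, Y. and Y. Wu (2020), "Application of the information-percolation method to reconstruction problems on graphs," Mathematical Statistics and Learning 2, 1–24.

Schmidt-Hieber, J. (2020), "Nonparametric regression using deep neural networks with ReLU activation function," Annals of Statistics 48, 1875–1897.

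Simchowitz, M., A. Gupta and K. Zhang (2023), "Tackling combinatorial distribution shift: a matrix completion perspective," arXiv:2307.06457.

Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Vytlacil, E. and N. Yildiz (2007), "Dummy endogenous variables in weakly separable models," Econometrica 75, 757–779.

Wigner, E. (1939), "On unitary representations of the inhomogeneous Lorentz group," Annals of Mathematics 40, 149–204.

## A Proofs

### A.1 Some technical lemmas

I use three elementary facts, valid for $r\ge1$.

* If the components of $\psi$ have bounded seminorms, then $[\varphi\circ\psi]_r\le C[\varphi]_r$.
* If $[\varphi]_r\le C$ and $\varphi$ has slope at least $c$ in one argument, then its inverse in that argument has bounded seminorm.
* If the $j$-th derivatives of $\varphi$ are $O(A\delta^{-j})$ for $1\le j\le\underline r+1$, where $\delta\le1$, then $[\varphi]_r=O(A\delta^{-r})$.

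By the first two, if a function differs from its argument $\gamma$ by a term of small seminorm, then so does its inverse in $\gamma$.

The Poisson number exceeds $\lfloor n/3\rfloor$ with probability at most $e^{-cn}$, and the loss is bounded. I may therefore treat part 2 as a Poisson process, whose restrictions to disjoint sets are independent. Since $E(Y_1^2|X_1)\le C$ and $1/f\le Cw$,

$$E\,\mathcal P_j[\varphi]=\int a\varphi,\qquad \operatorname{Var}\mathcal P_j[\varphi]\le\frac{Cw}{n}\int\varphi^2,\qquad j=1,2,3. \tag{7}$$

**Lemma 1** *For $a\in\mathcal A_r$, $r\ge1$ and $h\le1/2$, the estimator (3) satisfies*

$$E|\hat a-a(x_0)|\le C\Big\{h^r+(nh^2)^{-1/2}+\sup_{\mathcal D}E|\hat\tau-\tau|\Big\}.$$

**Proof:** Condition on $\hat\tau$. The function in (3) vanishes outside $\mathcal S_w$ and involves only $(v,z)\in\mathcal D$. By (7) the variance is $O(1/(nh^2))$. For the mean, integrate over $u$ first:

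$$\int K_h(u-\hat\tau)\,a(t,u,v,z)\,du=m(t,g_0)+O(h^r+|\hat\tau-\tau|).$$

The weights in $(v,z)$ integrate to one, and $\int K_h(t-1)m(t,g_0)\,dt=a(x_0)+O(h^r)$. □

**Lemma 2** *Let $r\ge2$. In section 2.3, for $v\in O_j$ and $z\in\mathcal Z$,*

$$E|\hat\tau(v,z)-\tau(v,z)|\le C\big\{E|\hat y_j-y(j/n)|+\rho_n\big\}.$$

**Proof:** Fix $(v,z)$ and regard $e=\hat b-b$ as a function of $u\in[-R,R]$. By (7) and $[b]_r\le C$, we have $Ee^2=O(h^{2r})$ and $Ee_u^2=O(h^{2r-2})$ at every point. By the definition of $\hat\tau$ and (4),

$$|\hat b(\hat\tau)-\hat b(\tau)|\le2|\hat b(\tau)-\hat y_j|\le2|e(\tau)|+2|\hat y_j-y(v)|.$$

Put $s=|\hat\tau-\tau|$. Since $b_u\ge B^{-2}$, the Schwarz inequality gives

$$B^{-2}s\le2|e(\tau)|+2|\hat y_j-y(v)|+\Big(s\int_{-R}^Re_u^2\,du\Big)^{1/2}.$$

Hence $s\le C\{|e(\tau)|+|\hat y_j-y(v)|+\int e_u^2\}$. Take expectations, and note that $h^{2r-2}\le h^r=\rho_n$ and $|y(v)-y(j/n)|\le B/n$. □

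The next lemma shows that the biases of successive links cancel.

**Lemma 3** *Let $r\ge2$, $H\le1$ and*

$$\mathcal B(v,z)=\int K_H(s)\big\{\bar m_v\big(v,g(\tau(v,z)+s,v,z)\big)-\bar m_v(v,g_0)\big\}\,ds.$$

*Then $\big|\int_0^{v^*}\mathcal B(v,z)\,dv\big|\le CH^r$ for all $v^*\in[0,2]$ and $z\in\mathcal Z$.*

**Proof:** Fix $z$. Let $G(v,s)=g(\tau(v,z)+s,v,z)$ and $q(v)=\bar m_\gamma(v,g_0)$. Then $[G]_r\le C$ and $G(v,0)=g_0$. The expression in braces equals

$$\frac{d}{dv}\big\{\bar m(v,G)-\bar m(v,g_0)\big\}\;-\;q(v)G_v\;-\;\big\{\bar m_\gamma(v,G)-q(v)\big\}G_v .$$

Integrating the first term over $v$ leaves two functions of $s$ that vanish at zero and have bounded $[\cdot]_r$. Their integrals against $K_H$ are $O(H^r)$.

The second term contributes $-\int_0^{v^*}q\,\Gamma'$, where $\Gamma(v)=\int K_H(s)\{G(v,s)-g_0\}\,ds=O(H^r)$. Since $r\ge2$, $q$ is bounded and Lipschitz. Integration by parts gives $O(H^r)$.

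In the third term, both factors vanish at $s=0$ and have smoothness $r-1\ge1$ in $s$. Each is therefore $O(|s|)$, and each equals a polynomial without constant term plus $O(|s|^{r-1})$. Their product is a polynomial without constant term plus $O(|s|^r)$. All coefficients are bounded, so the integral against $K_H$ is $O(H^r)$. □

### A.2 Proof of Theorem 1

*Upper bound.* The case $nw^2<1$ is trivial. Otherwise let $D_j=\hat y_j-y(j/n)$. Condition on part 1 and on the observations of part 2 with $0\le v<j/n$. This fixes $\hat\tau$ on $O_j\times\mathcal Z$. By (4) and (7), the increment in (5) has conditional mean

$$\int_{O_j}\int_{\mathcal Z}\int K_H(s)\,\bar m_v\big(v,g(\hat\tau+s,v,z)\big)\,ds\,dz\,dv$$

and conditional variance at most $C/(n^2w^2H)$. Because $\bar m_v$ and $g$ are Lipschitz,

$$D_{j+1}-D_j=\int_{O_j}\int_{\mathcal Z}\big\{\mathcal B(v,z)+O(|\hat\tau-\tau|)\big\}\,dz\,dv+W_j,$$

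where the $W_j$ are martingale differences. Their partial sums have variance at most $C/(nw^2H)=CH^{2r}$. Also $E|D_0|\le C\rho_n$. Summing over $j$ and applying lemmas 2 and 3 gives

$$E|D_j|\le C(\rho_n+H^r)+\frac Cn\sum_{i<j}E|D_i|,\qquad j\le2n.$$

Gronwall's inequality yields $E|D_j|\le C(\rho_n+H^r)$. Apply lemmas 2 and 1, noting that $(nh^2)^{-1/2}\le\rho_n$ because $p\ge2$.

*Lower bound, for $r\ge1$.* If two hypotheses have bounded Kullback–Leibler divergence, the minimax risk is at least a constant times the difference between their target values (Tsybakov, 2009, theorem 2.2). Here the divergence is $\frac n2\int(a_1-a_0)^2f$. Take $a_0(x)=u$. Let $\psi$ denote a smooth function supported in the unit cube with $\psi(0)=1$. Both alternatives below belong to $\mathcal A_r$ if $c$ is small.

First let $a_1(x)=u+ch^r\psi(x^1/h)$ with $h=n^{-1/(2r+p)}$. The divergence is $O(nh^{2r+p})=O(1)$, and the targets differ by $c\rho_n$.

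Next let $H=\min\{1,(nw^2)^{-1/(2r+1)}\}$ and $m(t,\gamma)=\gamma+cH^r\sin(t)\,\psi(\gamma/H)$. Let $g(\cdot,v,z)$ be the inverse of $m(v,\cdot)$. Then $a_1-a_0=m(t,g)-m(v,g)$ is $O(wH^r)$ on $\mathcal S_w$ and vanishes unless $|u|\le2H$. The divergence is $O(nw^2H^{2r+1})=O(1)$, and the targets differ by $cH^r\sin1$. □

### A.3 Two chains with opposite drift

Fix $r\ge1$ and $k\ge2p$. For small constants $c_1,c_2$ that do not depend on $k$, put

$$h=c_1h_k,\qquad \ell=c_2k^{-r-2}h^r,\qquad \alpha=c_2\ell^{\,r-1},\qquad L=\Big\lfloor\frac1{18\max(w,h)}\Big\rfloor,\qquad \sigma=\frac1{3L}.$$

Then $L\asymp1/\max(w,h)$ and $\sigma\ge6\max(w,h)\ge\ell$.

*Relabelings.* For complex $\beta$ with $|\beta|<1$, let $\phi_\beta(y)=y+2\arg(1+\beta e^{-iy})$, using the principal argument. Then

$$e^{i\phi_\beta(y)}=\frac{e^{iy}+\beta}{1+\bar\beta e^{iy}},$$

and $\phi_\beta$ is an increasing diffeomorphism of $\mathbb R$. Composing two such fractions gives

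$$\phi_\beta\circ\phi_{\beta'}=\phi_{\beta''}+2\arg(1+\beta\bar\beta'),\qquad \beta''=\frac{\beta+\beta'}{1+\beta\bar\beta'}. \tag{8}$$

The identity holds modulo $2\pi$ by calculation, and exactly by continuity from $\beta=\beta'=0$. In particular $\phi_\beta^{-1}=\phi_{-\beta}$.

Let $\beta_0=\alpha$, $\beta_1=i\alpha$ and $\beta_2=-(\beta_0+\beta_1)/(1+\beta_0\bar\beta_1)$, and extend this sequence to $\mathbb Z$ with period three. Put $\beta_j^+=\beta_j$ and $\beta_j^-=\bar\beta_j$. By (8),

$$\phi_{\beta_0^\pm}\circ\phi_{\beta_1^\pm}\circ\phi_{\beta_2^\pm}(y)=y\mp\vartheta,\qquad \vartheta=2\arctan\alpha^2 .$$

Let $\iota:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1/3]$ and one on $[2/3,\infty)$. Define maps $A_s^\pm$, $s\in\mathbb R$, by $A_0^\pm(y)=y$ and

$$A_s^\pm=A_j^\pm\circ\phi_{\iota(s-j)\beta_j^\pm},\qquad j\le s\le j+1,\quad j\in\mathbb Z. \tag{9}$$

The path is constant within $1/3$ of each integer, so (9) remains valid for $j-1/3\le s\le j+4/3$. Moreover $A_{s+3}^\pm=A_s^\pm\mp\vartheta$.

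The partial derivatives of $A_s^\pm(y)-y$ of each positive order are periodic in $s$ and $y$. They are smooth in $\alpha$ and vanish at $\alpha=0$, so they are $O(\alpha)$. Therefore

$$\Phi^\pm(v,y)=\ell A^\pm_{v/\sigma}(y/\ell)\qquad\text{satisfies}\qquad[\Phi^\pm-y]_r\le C\alpha\ell^{1-r}=Cc_2 .$$

*Dither.* Let $M=pk+1$. For $\nu=0,\dots,M-1$, let $\mathcal G_\nu$ be the partition of $\mathbb R^p$ into cubes of side $h$ whose vertices have all coordinates in $h(\mathbb Z+\nu/M)$. The *core* of a cube consists of its points at distance at least $h/(2M)$ from its boundary.

A real number is closer than $h/(2M)$ to $h(\mathbb Z+\nu/M)$ for at most one $\nu$. So a point misses the cores of at most $p$ grids. Since $M>pk$, *any $k$ points lie in cores of one common grid.*

For each cube $Q$ of each grid, take a smooth $\Pi_Q$ with values in $[0,1]$ that is supported in the interior of $Q$, equals one on the core, and has $j$-th derivatives $O((M/h)^j)$. Let the $\zeta_Q$ be independent, each a sum of $k+1$ independent uniform variables on $[-\pi\ell,\pi\ell]$. Set $\xi=\sum_Q\zeta_Q\Pi_Q$. For every realization,

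$$|\xi|\le Ck^2\ell,\qquad [\xi]_r\le Ck^2\ell\,(k/h)^r=Cc_2 .$$

*The two priors.* Define

$$g^\pm(x^1)=\Phi^\pm\big(v,u+\xi(x^1)\big),\qquad m^\pm(t,\cdot)=\Phi^\pm(t,\cdot)^{-1},\qquad a^\pm=m^\pm(t,g^\pm).$$

Both $[g^\pm-u]_r$ and $[m^\pm-\gamma]_r$ are at most $Cc_2$, while $m^\pm(0,0)=0$ and $g^\pm(0)=\xi(0)$. Fix $c_2$ so small that $a^\pm\in\mathcal A_r$ for every realization. Since $1/\sigma=3L$,

$$a^\pm(x_0)=\xi(0)\pm L\ell\vartheta. \tag{10}$$

Now let $x\in\mathcal S_w$ with $x^1$ in a given cube of side $h$. Since $\sigma\ge6\max(w,h)$, there is an integer $j$, depending only on the cube, for which $v/\sigma$ and $t/\sigma$ both lie in $[j-1/3,j+4/3]$. By (9) and (8),

$$(A^\pm_{t/\sigma})^{-1}\circ A^\pm_{v/\sigma}=\phi_{\kappa\beta_j^\pm},\qquad \kappa=\frac{\iota_1-\iota_2}{1-\iota_1\iota_2|\beta_j|^2},$$

where $\iota_1=\iota(v/\sigma-j)$ and $\iota_2=\iota(t/\sigma-j)$. The real number $\kappa$ is the same for both signs. Writing $\theta^\pm(x)=a^\pm(x)-u$, we obtain

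$$\theta^\pm(x)=\xi(x^1)+\ell\,\Psi_{t,v}\Big(\frac{u+\xi(x^1)}{\ell}\mp\arg\beta_j\Big),\qquad \Psi_{t,v}(y)=2\arg\big(1+\kappa|\beta_j|e^{-iy}\big). \tag{11}$$

The function $\Psi_{t,v}$ is smooth and $2\pi$-periodic. For small $c_2$, both it and its derivative are bounded by one. On the support, the two priors thus differ only in a phase.

### A.4 Lemmas for Theorem 3

**Lemma 4** *For any $k'\le k$ points $x_1,\dots,x_{k'}$ of $\mathcal S_w$, not necessarily distinct, $E\prod_i\theta^+(x_i)=E\prod_i\theta^-(x_i)$.*

**Proof:** Choose a grid whose cores contain all the $x_i^1$, and condition on the coefficients of the other grids. Factors belonging to different cubes of the chosen grid are then independent, so it suffices to treat one cube $Q$.

On its core, $\xi$ is $\zeta_Q$ plus a fixed function. By (11), the product of the factors belonging to $Q$ has the form

$$\sum_{s=0}^{k}\zeta_Q^{\,s}\,F_s\big(\zeta_Q/\ell\mp\arg\beta_j\big),$$

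where the $F_s$ are smooth, $2\pi$-periodic and the same for both signs.

The characteristic function of $\zeta_Q/\ell$ at $q$ is $\{\sin(\pi q)/(\pi q)\}^{k+1}$. It has a zero of order $k+1$ at each nonzero integer $q$. Hence $E\zeta_Q^{\,s}e^{iq\zeta_Q/\ell}=0$ for such $q$ and all $s\le k$. Only the constant Fourier coefficient of each $F_s$ contributes to the expectation, and it does not depend on the phase. □

Matching moments is usually combined with independence across cells. The dither is dependent across neighboring cells, because it has to be active everywhere. The next lemma allows for this.

**Lemma 5** *Let $\theta^+,\theta^-$ be random vectors and $\varepsilon$ an independent standard normal vector. Suppose that their coordinates are divided among $n_*$ cells, which are the vertices of a graph of degree at most $3^p$. Assume the following.*

1. *For either sign, subvectors belonging to disjoint, mutually nonadjacent sets of cells are independent.*
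2. *All joint moments of $\theta^+$ and $\theta^-$ of order at most $k$ agree.*
3. *For each cell $Q$, the subvectors $\theta_Q^\pm$ take values in a compact set $\Theta_Q$ with $\sup_{\Theta_Q}\|\theta\|\le\varsigma$ and $E\sup_{\Theta_Q}\langle\theta,\varepsilon_Q\rangle\le\varsigma$, where $0<\varsigma\le1/4$.*

*Then the total variation distance between the laws of $\theta^++\varepsilon$ and $\theta^-+\varepsilon$ is at most $n_*(C\varsigma)^{k+1}$.*

**Proof:** Let $N_\theta$ be the normal density with mean $\theta$ and identity covariance. By Jensen's inequality and the symmetry of $\varepsilon_Q$,

$$\int\inf_{\Theta_Q}N_\theta=E\exp\inf_{\Theta_Q}\big\{\langle\theta,\varepsilon_Q\rangle-\|\theta\|^2/2\big\}\ge e^{-\varsigma-\varsigma^2/2}\ge1-\delta,\qquad\delta=2\varsigma .$$

Normalize $\inf_{\Theta_Q}N_\theta$ to a density $U_Q$. For every $\theta\in\Theta_Q$ there is then a density $V_{Q,\theta}$ with

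$$N_\theta=(1-\delta)U_Q+\delta V_{Q,\theta}. \tag{12}$$

The data can therefore be generated as follows. Mark each cell independently with probability $\delta$. Draw from $U_Q$ in unmarked cells and from $V_{Q,\theta_Q^\pm}$ in marked ones.

Given the marks, the unmarked cells have the same law under both signs. By condition 1, the connected components $S$ of the marked set are independent, with densities $V_S^\pm=E\prod_{Q\in S}V_{Q,\theta_Q^\pm}$. The distance is hence at most

$$P(\text{some component has more than }k\text{ cells})+\sum_{S\text{ connected},\ |S|\le k}\delta^{|S|}\,\|V_S^+-V_S^-\|_1. \tag{13}$$

There are at most $n_*C^j$ connected sets of $j$ cells, since each is traversed by a walk of $2(j-1)$ steps. A component with more than $k$ cells contains a connected set of $k+1$ cells. So the first term in (13) is at most $n_*(C\delta)^{k+1}$.

For the second term, substitute $\delta V_{Q,\theta}=N_\theta-(1-\delta)U_Q$ and expand the product. This gives

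$$\delta^{|S|}\,\|V_S^+-V_S^-\|_1\le\sum_{S'\subset S}\big\|EN_{\theta^+_{S'}}-EN_{\theta^-_{S'}}\big\|_1 .$$

Use the Schwarz inequality, the identity $\int N_\theta N_{\theta'}/N_0=e^{\langle\theta,\theta'\rangle}$, condition 2 and $\|\theta_{S'}^\pm\|^2\le k\varsigma^2$. They yield

$$\big\|EN_{\theta^+_{S'}}-EN_{\theta^-_{S'}}\big\|_1^2\le\sum_{j\ge0}\frac{\big\|E(\theta_{S'}^+)^{\otimes j}-E(\theta_{S'}^-)^{\otimes j}\big\|^2}{j!}\le4\sum_{j>k}\frac{(k\varsigma^2)^j}{j!}\le8(e\varsigma^2)^{k+1},$$

where the last step uses $j!\ge(j/e)^j$. The second term in (13) is thus at most $3n_*(\sqrt e\,\varsigma)^{k+1}\sum_{j\le k}(2C)^j$, which has the required form. □

### A.5 Proof of Theorem 3

Take as cells the cubes of $\mathcal G_0$ that meet $[-2R,2R]^p$, and call two cells adjacent if their closures intersect. Since $k\ge2p$, we have $nh^p\ge c_1^p\,n^{1/(2r+p)}$. Hence, for $n\ge n_0$ and uniformly in $k$, there are at most $n$ cells. By Chernoff's bound, with probability at least $9/10$ every cell contains at most $Cnh^p$ of the $X_i^1$.

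Condition on such a design. I apply lemma 5 to the vectors $(\theta^\pm(X_i))_{i\le n}$. Condition 1 holds because the support of a bump meets only mutually adjacent cells. Condition 2 is lemma 4.

For condition 3, (11) shows that the subvector of any cell has norm at most $Ck^2\ell\sqrt{nh^p}$. It also shows that $\theta^\pm(X_i)$ is a 2-Lipschitz function of $\xi(X_i^1)$. The Sudakov–Fernique inequality (Vershynin, 2018, theorem 7.2.11) states that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum. Summing over the observations in a cell, it gives

$$E\sup_\zeta\sum_i\varepsilon_i\theta^\pm(X_i)\le2E\sup_\zeta\sum_i\varepsilon_i\xi(X_i^1)\le2\pi(k+1)\ell\sum_{Q}E\Big|\sum_i\varepsilon_i\Pi_Q(X_i^1)\Big|\le Ck^2\ell\sqrt{nh^p},$$

because at most $2^pM$ bumps meet the cell. The expected supremum over the union of the two sets of values is at most the sum of these two bounds plus twice the bound on the norm.

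Since $k^2\ell\le h^r$ and $(nh^{2r+p})^{1/2}\le c_1n^{-1/k}$, condition 3 holds with $\varsigma=Cc_1n^{-1/k}$. The conditional distance is therefore at most $n(Cc_1n^{-1/k})^{k+1}$, which is below $1/10$ for small $c_1$. So the laws of the whole sample under the two priors are within $1/5$ in total variation.

By (10), $\pm a^\pm(x_0)\ge L\ell\vartheta-C\rho_n$. Using the sign of any estimator as a test between the priors gives

$$\mathcal R_r\ge\tfrac25\,(L\ell\vartheta-C\rho_n).$$

The lower bound in theorem 1 gives $\rho_n\le C\mathcal R_r$. Hence

$$\mathcal R_r\ge cL\ell\vartheta\asymp\frac{\ell^{\,2r-1}}{\max(w,h)},$$

and the definition of $\ell$ completes the proof. □

### A.6 Proof of Theorem 2

For $r=1$, theorem 3 reads $\mathcal R_1\ge ck^{-3}\min(1,h_k/w)$. Taking $k=\lceil\log n\rceil$ gives $h_k\asymp n^{-1/(2+p)}$, and hence the stated lower bound. Taking a fixed $k\ge\max(2p,1/\epsilon)$ gives $w_n\le h_k$, and hence the last statement.

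For the upper bound I may assume that $h/w$ is below a small constant, since otherwise the claim is trivial. Let $m_j(\gamma)=J\int_{v_j}^{v_{j+1}}m(t,\gamma)\,dt$, which has slope at least $1/B$. Then $E\hat b_j=m_j\circ g+O(h)$.

The summands of $\hat b_j$ are bounded by $Ch^{-p}|Y_i|$ and are nonzero with probability $O(h^p)$. Their $q$-th absolute moments are thus at most $q!\,(Ch^{-p})^{q-1}$ for $q\ge2$. There are $O(Jh^{-p})=O(n)$ pairs of a link and a cube, and $\log n/(nh^p)=h^2$. By Bernstein's inequality, with probability at least $1-1/n$,

$$|\hat b_j-m_j\circ g|\le C_1h\quad\text{on }[-R,R]\times[v_j,v_{j+1}]\times\mathcal Z,\text{ for all }j.$$

Work on this event. Put $\gamma_j=g(\hat u_j,v_j,0)$, so that $\gamma_0=g_0$. Suppose that $|\gamma_j-g_0|\le1/B$. Then the solution $u$ of $g(u,v,z)=\gamma_j$ is within one of $\tau(v,z)$, and so lies in $[-R,R]$. At this $u$ the criterion defining $\hat\tau_j$ is at most $2C_1h$. Consequently

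$$|g(\hat\tau_j(v,z),v,z)-\gamma_j|\le4BC_1h .$$

Because $h/w$ is small, $8BC_1Jh\le1/B$. Induction on $j$ then gives $|g(\hat\tau,v,z)-g_0|\le8BC_1Jh$ on $\mathcal D$. Hence $\sup_{\mathcal D}E|\hat\tau-\tau|\le Ch/w$. Apply lemma 1, noting that $(nh^2)^{-1/2}\le h$. □

### A.7 Proofs for section 4

**Proof of Proposition 1:** The case $nw^2<1$ is trivial. Otherwise take $h=n^{-1/(2+p)}$ and $H=(nw^2)^{-1/3}$, and use

$$\hat b(0)+\mathcal P_3\big[\omega(t-v)K_H(u)I(0\le v\le1,\ z\in\mathcal Z)\big].$$

The first term has mean $\mu_1(0,0)+\mu_2(0)+O(h+w)$ and variance $O(h^2)$. Since $\int\omega=0$, $\mu_2$ drops out of the mean of the second term. That mean is

$$\iint K_H(u)\,\mu_1(t,u)\{\lambda_w(t-1)-\lambda_w(t)\}\,dt\,du=\mu_1(1,0)-\mu_1(0,0)+O(H+w).$$

By (7), the variance of the second term is $O(1/(nw^2H))=O(H^2)$. □

**Proof of Proposition 2:** Theorem 1 gives necessity, and also sufficiency for $r\ge2$. Let $1<r<2$ and $nw^2\to\infty$. Put $F(x^1)=\bar m_v(v,g(x^1))$. By the chain rule,

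$$\Sigma:=-\frac{(g_v,\nabla_zg)}{g_u}=-\frac{(b_v-F,\nabla_zb)}{b_u}.$$

Estimate $\nabla b$ by $\nabla\hat b$ and $F(\tilde x^1)$ by $\mathcal P_1[\omega(t-v)K_H(x^1-\tilde x^1)]$, both with bandwidth $H=(nw^2)^{-1/(8p)}$. On $[-R,R]\times\mathcal D$ the biases are $O(H^{r-1})$.

The supremum of a function on this box is bounded by a multiple of the sum of the $L_2$ norms of its derivatives of order at most $p$. By (7), the expected suprema of the stochastic errors are therefore $O(H^{-2p}(nw^2)^{-1/2})=o(1)$. As $b_u\ge B^{-2}$, the plug-in estimator satisfies $\sup|\hat\Sigma-\Sigma|\to0$ in probability, uniformly over $\mathcal A_r$.

For $(v,z)\in\mathcal D$, solve $u'(s)=\hat\Sigma(u(s),sv,sz)\cdot(v,z)$ with $u(0)=0$. Set $\hat\tau(v,z)=u(1)$ if the solution exists and stays in $[-R,R]$, and set it to zero otherwise. Along the solution,

$$\frac d{ds}\,g(u(s),sv,sz)=g_u\,(\hat\Sigma-\Sigma)\cdot(v,z).$$

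So, once $\sup|\hat\Sigma-\Sigma|$ is small, $|u(s)-\tau(sv,sz)|\le C\sup|\hat\Sigma-\Sigma|<1$, and the solution does stay in $[-R,R]$. Hence $\sup_{\mathcal D}E|\hat\tau-\tau|\to0$ uniformly over $\mathcal A_r$. Apply lemma 1 with $h=n^{-1/4}$. □
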